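\documentclass{article}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sD}{\mathcal D}
\newcommand{\sF}{\mathcal F}
\newcommand{\sL}{\mathcal L}
\newcommand{\sM}{\mathcal M}
\newcommand{\sS}{\mathcal S}
\newcommand{\sT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Prob}{\mathbb P}

\newtheorem{thm}{Theorem}
\newtheorem{mres}{Main Result}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\begin{document}

\title{A Short Proof of the Sufficiency of Randomized Threshold Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider stopping a regular one-dimensional diffusion which is a local martingale in natural scale, when the reward depends only on the law of the stopped value and an independent randomization is available at time zero. Henderson, Hobson and Zeng proved that nothing is lost by drawing two thresholds at the outset and stopping when one of them is reached. This note gives a shorter proof. We write down the law of the thresholds directly, by adding two one-sided terms to the formula of Breiman and Hall, and verify it in one line. The same formula serves for bounded, half-bounded and unbounded state spaces, and for targets with or without a mean.
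\end{abstract}

\section{Introduction and main results}

Let $Y$ be a regular diffusion on an interval. Throughout, as in Henderson, Hobson and Zeng~\cite{HHZ}, we suppose that a change of scale turns $Y$ into a local martingale. An agent who stops at time $\tau$ receives the value $V(\tau)=H(\sL(Y_\tau))$, where $\sL$ denotes the law and $H$ is a given functional. Expected utility is one example, and the probability-weighted criterion of Xu and Zhou~\cite{XuZhou} is another. For a class $\sS$ of stopping rules put
\[ V_*(\sS)=\sup_{\tau\in\sS}V(\tau). \]
Three classes are of interest: the class $\sT$ of all rules, the class $\sT_T$ of first exit times from fixed intervals, and the class $\sT_R$ of first exit times from intervals drawn at random at time zero. Our purpose is to simplify the proof of the main theorem of~\cite{HHZ}.

\begin{mres}[See Theorem~\ref{thm:mixed} below]
Suppose that a continuous random variable independent of $Y$ is available at time zero. Then $V_*(\sT_R)=V_*(\sT)$ for every $H$.
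\end{mres}

The argument also gives a quick proof of the companion result for pure rules, \cite[Theorem 2]{HHZ}.

\begin{mres}[See Theorem~\ref{thm:pure} below]
If the attainable laws form a convex set on which $H$ is quasi-convex and lower semi-continuous, then $V_*(\sT_T)=V_*(\sT)$.
\end{mres}

Since $H$ may be the indicator of a single law, the first result amounts to saying that every attainable law is exactly a mixture of exit laws of intervals. Such mixtures go back to Skorokhod~\cite{Skorokhod}, and for a centred target there is an explicit product formula due to Breiman~\cite{Breiman} and Hall~\cite{Hall68}. The remaining work concerns targets which are not centred. The proof in~\cite{HHZ} distinguishes four kinds of state space. On a half-line it solves an equation for a quantile level and cuts the target at that level, dividing an atom if necessary. It then applies the product formula to the centred piece and one-sided rules to the other. On the whole line it uses a different construction.

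Our observation is that no centred piece has to be found. Apply the product formula to the whole target, centred or not. The result is a multiple of the part of the target below the starting point plus a multiple of the part above it. What is missing is therefore again a multiple of those parts, and optional stopping shows that it lies on a side where one-sided rules can supply it. This is the content of \eqref{eq:eta} and \eqref{eq:identity} below.

\section{The stopping problem and natural scale}

We use the setting of~\cite{HHZ}. On a filtered probability space $(\Omega,\sF,\F=(\sF_t)_{t\ge0},\Prob)$, let $Y$ be a regular, time-homogeneous diffusion on an interval $I$, started at an interior point $y$. Let $\bar I$ be the closure of $I$ in $[-\infty,\infty]$. The standing hypothesis is that $X=s(Y)$ is a local martingale for a continuous, strictly increasing scale function $s$. We normalize so that $X_0=s(y)=0$, and write $\ell<0<r$ for the endpoints of $s(I)$, either of which may be infinite.

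The class $\sT$ consists of the stopping times $\tau$ for which $Y_\tau:=\lim_{t\to\infty}Y_{t\wedge\tau}$ exists in $\bar I$ almost surely. Such a $\tau$ belongs to $\sT_T$ if it has the form $\inf\{t\ge0:Y_t\notin(\alpha,\beta)\}$ with $\alpha\le y\le\beta$ in $\bar I$. It belongs to $\sT_R$ if it has this form for a random pair $(\alpha,\beta)$ which is $\sF_0$-measurable and independent of $Y$. Write $Q(\sS)=\{\sL(Y_\tau):\tau\in\sS\}$.

\begin{ass}[Randomization]\label{ass:random}
There is an $\sF_0$-measurable random variable $U$ which has a continuous distribution and is independent of $Y$.
\end{ass}

\begin{ass}[Law invariance]\label{ass:law}
$V(\tau)=H(\sL(Y_\tau))$ for some $H:Q(\sT)\to\R$.
\end{ass}

The map $s$ extends to an increasing homeomorphism from $\bar I$ onto $[\ell,r]$. It carries thresholds to thresholds and stopped laws to stopped laws. We may therefore work with $X$, and from now on we take $Y=X$. Put
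\[ \tau_{a,b}=\inf\{t\ge0:X_t\notin(a,b)\},\qquad
   \sD=\big([\ell,0)\times[0,r]\big)\setminus\{(-\infty,\infty)\}. \]
The pairs in $\sD$ are the only ones we shall need.

We take two textbook facts as known; see Revuz and Yor~\cite{RevuzYor}.
\begin{itemize}
\item[(F1)] A continuous local martingale has probability zero of tending to $+\infty$ or $-\infty$. If it starts at $0$ and is bounded below by a constant, then it converges almost surely to an integrable limit with mean at most $0$.
\item[(F2)] A regular diffusion almost surely leaves every compact subinterval of the interior of its state space.
\end{itemize}

\section{Attainable laws as mixtures of exit laws}

For a probability measure $\nu$ on $\R$, let $\nu_-$ and $\nu_+$ be its restrictions to $(-\infty,0)$ and $[0,\infty)$, and let
\[ m=\int(-a)\,\nu_-(da),\qquad p=\int b\,\nu_+(db). \]
These integrals may be infinite. Let $\sM$ be the set of probability measures on $[\ell,r]\cap\R$ such that
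\begin{equation}\label{eq:moments}
 p\le m<\infty\ \text{ if }\ell>-\infty,\qquad\quad m\le p<\infty\ \text{ if }r<\infty .
\end{equation}
The first lemma recalls optional stopping and the gambler's ruin formula.

\begin{lem}\label{lem:standard}
{\rm(i)} $Q(\sT)\subseteq\sM$.

{\rm(ii)} For $(a,b)\in\sD$ we have $\tau_{a,b}\in\sT$, and the law $\chi_{a,b}$ of $X_{\tau_{a,b}}$ is given by
\begin{equation}\label{eq:ruin}
 (b-a)\chi_{a,b}=b\,\delta_a-a\,\delta_b\quad(a,b\text{ finite}),\qquad
 \chi_{a,\infty}=\delta_a,\qquad \chi_{-\infty,b}=\delta_b .
\end{equation}
\end{lem}

\begin{proof}
(i) Apply (F1) to $X_{t\wedge\tau}$ and to $-X_{t\wedge\tau}$.

(ii) The stopped process is bounded on at least one side, so by (F1) it has a finite limit. A path which stays in $(a,b)$ and converges there is confined to a compact subinterval. By (F2), therefore, the limit is almost surely a finite endpoint of $(a,b)$. If both endpoints are finite, the stopped process is a bounded martingale, and the zero mean of its limit determines the two weights.
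\end{proof}

The second lemma is the main step.

\begin{lem}\label{lem:mixture}
For every $\nu\in\sM$ there is a probability measure $\eta$ on $\sD$ with $\nu=\int\chi_{a,b}\,\eta(da,db)$.
\end{lem}

\begin{proof}
As $\delta_0=\chi_{\ell,0}$, we may suppose $\nu\ne\delta_0$. With the usual conventions $1/\infty=0$ and $0\cdot\infty=0$, put $k=1/\max\{m,p\}$ and
\begin{equation}\label{eq:eta}
 \eta(da,db)=k(b-a)\,\nu_-(da)\,\nu_+(db)+(1-kp)\,\nu_-(da)\,\delta_\infty(db)+(1-km)\,\delta_{-\infty}(da)\,\nu_+(db).
\end{equation}
The coefficients are non-negative. By \eqref{eq:moments}, the second term vanishes if $r<\infty$ and the third vanishes if $\ell>-\infty$. So $\eta$ is a measure on $\sD$. By \eqref{eq:ruin} and Tonelli's theorem,
\begin{equation}\label{eq:identity}
 \int\chi_{a,b}\,\eta(da,db)=k\,(p\,\nu_-+m\,\nu_+)+(1-kp)\,\nu_-+(1-km)\,\nu_+=\nu .
\end{equation}
Since $\nu$ and every $\chi_{a,b}$ have mass one, so does $\eta$.
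\end{proof}

\section{Sufficiency of randomized thresholds}

\begin{thm}\label{thm:mixed}
Let $Y$ be a regular, time-homogeneous diffusion which is a local martingale in natural scale, and let Assumptions~\ref{ass:random} and~\ref{ass:law} hold. Then $Q(\sT_R)=Q(\sT)$, and hence $V_*(\sT_R)=V_*(\sT)$.
\end{thm}

\begin{proof}
Given $\nu\in\sM$, take $\eta$ from Lemma~\ref{lem:mixture}, and let $(A,B)$ be a measurable function of $U$ with law $\eta$. This pair is $\sF_0$-measurable, so $\tau_{A,B}$ is a stopping time. It is also independent of $X$, so conditioning on it and using Lemma~\ref{lem:standard}(ii) shows that $\tau_{A,B}\in\sT_R$ and $\sL(X_{\tau_{A,B}})=\int\chi_{a,b}\,\eta(da,db)=\nu$. Together with Lemma~\ref{lem:standard}(i) this gives
\[ \sM\subseteq Q(\sT_R)\subseteq Q(\sT)\subseteq\sM . \]
The two values are thus suprema of $H$ over the same set.
\end{proof}

In particular, if an optimal rule exists then some randomized threshold rule is optimal.

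\subsection{Examples}

\subsubsection{Pure thresholds may not suffice}
Let $X$ be Brownian motion started at $0$ and absorbed at $-2$, and let $H(\nu)$ be the smallest of the masses which $\nu$ gives to $-2$, $-1$ and $1$. An exit law has at most two atoms, so $V_*(\sT_T)=0$. The largest possible value of $H$ is $1/3$, taken at the uniform law on the three points. For this law $m=1$, $p=1/3$ and $k=1$, and \eqref{eq:eta} gives
\[ \eta=\tfrac13\,\delta_{(-2,1)}+\tfrac29\,\delta_{(-1,1)}+\tfrac29\,\delta_{(-2,\infty)}+\tfrac29\,\delta_{(-1,\infty)} . \]
The corresponding rule attains $V_*(\sT)=1/3$.

\subsubsection{The role of the standing hypothesis}
The local martingale hypothesis of~\cite{HHZ} excludes reflecting boundaries, and with thresholds confined to $\bar I$ it cannot simply be dropped. Let $Y$ be reflecting Brownian motion on $[0,\infty)$ started at $1$, and let $V(\tau)=\E[Y_\tau\wedge2]$. Every rule in $\sT_R$ stops no later than the first visit to $0$, so its value is at most $1$. The hitting time of $2$ has value $2$.

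\section{When pure thresholds suffice}

The functional $H$ is quasi-convex on a convex set of laws if its value at any finite mixture is at most the largest of its values at the components. Lower semi-continuity refers to weak convergence. Convexity of $Q(\sT)$ is automatic under Assumption~\ref{ass:random}, since then $Q(\sT)=\sM$.

\begin{thm}\label{thm:pure}
Let $Y$ be a regular, time-homogeneous diffusion which is a local martingale in natural scale, and let Assumption~\ref{ass:law} hold. If $Q(\sT)$ is convex and $H$ is quasi-convex and lower semi-continuous, then $V_*(\sT_T)=V_*(\sT)$.
\end{thm}

\begin{proof}
Let $\nu\in Q(\sT)$, and take $\eta$ from Lemma~\ref{lem:mixture}. On an auxiliary probability space draw independent pairs $(A_i,B_i)$ with law $\eta$, and set $\nu_n=\frac1n\sum_{i=1}^n\chi_{A_i,B_i}\in Q(\sT)$. The strong law of large numbers, applied to a countable dense set of continuous functions on the compact space $[\ell,r]$, shows that $\nu_n\Rightarrow\nu$ almost surely. Along any such realization,
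\[ H(\nu)\le\liminf_n H(\nu_n)\le\sup_{(a,b)\in\sD}H(\chi_{a,b})\le V_*(\sT_T). \]
Thus $V_*(\sT)\le V_*(\sT_T)$, and the reverse inequality holds because $\sT_T\subseteq\sT$.
\end{proof}

\section{Discussion}

Compared with the proof of \cite[Theorem 1]{HHZ}, the argument above needs no quantile function, no equation for a cutting level, no division of atoms and no separate computation of the total mass. It also needs no separate constructions for the four kinds of state space. In natural scale the measure \eqref{eq:eta} depends on the target alone, and the endpoints $\ell$ and $r$ enter only in the check that the thresholds are permitted. No embedding theorem is invoked.

Formula \eqref{eq:eta} contains two classical constructions. When $0<m=p<\infty$ only the first term remains, and this is the formula of Breiman~\cite{Breiman} and Hall~\cite{Hall68}. When $k=0$ only the other two remain, and the rule is to draw a level from $\nu$ and wait until it is hit. That device is used for the whole line in~\cite{HHZ}, and Ob{\l}\'oj~\cite[Section 2.3]{Obloj} attributes the idea to Doob. The use of one-sided rules to supply the uncentred mass on a half-line is also taken from~\cite{HHZ}. The contribution of this note is to take that mass proportionally from one whole side of the target, so that all cases reduce to the single identity \eqref{eq:identity}.

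Several other works are related. Hall~\cite{Hall69} adapted his method to Brownian motion with drift, including targets which are not centred in natural scale. We know that paper through the account in \cite[Section 3.4]{Obloj} and have not compared its formula with ours. The conditions \eqref{eq:moments} are the known criteria for embedding a law in a diffusion; see Pedersen and Peskir~\cite{PedersenPeskir} and Cox and Hobson~\cite{CoxHobson}, who use path-dependent rules. Pinelis~\cite{Pinelis} studies decompositions of centred laws into two-point laws in depth. Finally, Jin and Sturm~\cite[Proposition 4]{JinSturm} rescale the lower part of a target by the same ratio $p/m$ for a different purpose, namely to construct a centred law which dominates it.

\end{document}
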